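\documentclass[onecolumn]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Uncomputability of the Volatility in the Minority Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no algorithm computes, even approximately, the long-run volatility
of the Minority Game (MG) for every given realization of the quenched disorder.
The rules are the original ones: two strategies per agent from the full strategy
space, unit rewards, zero initial scores and coin tosses at ties. With real
histories three agents suffice, as does one fixed memory size with a variable
number of agents. The volatility remains uncomputable when the histories are
random, if both the memory and the number of agents may vary. In the Time Horizon
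Minority Game with real histories, the volatility can be computed in space
polynomial in the horizon and the size of the game, but approximating it is
PSPACE-hard even for three agents. All the hard populations are specially
constructed rather than typical.
\end{abstract}

\section{Introduction}

The Minority Game (MG) of Challet and Zhang \cite{cz} is a standard model of
agents adapting to a signal which they themselves produce. Its main observable is
the volatility $\sigma$, the standard deviation of the attendance \cite{savit}.
Much of its appeal comes from being solvable. Cavagna \cite{cavagna} observed that
the true history of outcomes can be replaced by a random one with little effect on
$\sigma$. If the unit reward is also replaced by one linear in the attendance, the
agents minimize a quadratic function, and replica and generating functional
methods apply \cite{cmz,heimel}. Extensions to real histories have been developed
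in Refs.~\cite{memory,coolen}. These theories describe large populations, averaged
over the random choice of strategies.

Hart, Jefferies and Johnson \cite{thmg} argued that a market corresponds to a
single realization $\Omega$ of this disorder, and asked for the volatility at given
$\Omega$. For the MG they obtained a formula involving the unknown distribution of
the scores. They then introduced the Time Horizon Minority Game (THMG), which
retains only the last $\tau$ rounds in the scores, and evaluated the formula using
a Markov chain with $2^{m+\tau}$ states, where $m$ is the memory. They also found
that real and random histories lead to very different dynamics. Related
finite-state descriptions appear in Refs.~\cite{determ,satinover,herd}. This leaves
three questions. Can the volatility at given $\Omega$ be calculated without a
horizon? Do random histories help? Can the exponentially large chain be avoided?

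We answer these questions for general $\Omega$, with two strategies per agent from
the full strategy space and zero initial scores. Our main result is that the
original game can execute any computer program, with probability at least $0.99$,
\emph{even when the histories are random}. Consequently no algorithm distinguishes
populations of $N$ agents with $\sigma\le2$ from those with $\sigma\ge N^{0.49}$.
With real histories, no algorithm distinguishes $\sigma\le1$ from $\sigma\ge0.99N$,
even if $N=3$, or alternatively even if $m$ is a fixed constant. In the THMG with
real histories, approximating $\sigma$ is PSPACE-hard, and polynomial space
suffices. The uncomputability results also hold for the predictability $H$. Among
the four combinations of history and payoff, $H$ is computable only for random
histories with the linear payoff, which is the case solved in Ref.~\cite{cmz}.

Computation has been embedded in many dynamical systems \cite{moore}. The closest
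results known to us concern replicator dynamics \cite{andrade}, constrained random
walks \cite{gamarnik} and Hawkes processes \cite{hawkes}. Aspnes \emph{et al.}
\cite{aspnes} proved that next-day prediction is hard in a different agent-based
market. We know of no such result for the MG. We borrow the use of counter machines
\cite{minsky}, the idea of computing with piecewise constant flows \cite{amp}, and
that of making the errors of a noisy computer summable \cite{crn}. The difficulty
specific to the MG is reciprocity: an agent's score changes whenever her choice
of strategy matters, so reading a score disturbs it. Random histories also remove
all control over the order of these disturbances. Our main new step uses the coin
tosses at ties to build one-way interactions with exactly prescribed drifts.

Section 2 defines the MG and shows how real histories provide a finite control.
Section 3 turns the time horizon into a memory tape. Section 4 treats random
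histories. Section 5 states and proves the theorems, and Section 6 concludes.

\section{The basic Minority Game (MG)}

There are an odd number $N$ of agents and $P=2^m$ histories. Agent $i$ holds two
strategies $a_{i,+},a_{i,-}\in\{\pm1\}^P$, which may coincide. The list of these
pairs is the disorder $\Omega$. In each round a history $\mu$ is announced, and each
agent plays the $\mu$-th entry of her higher-scoring strategy. She tosses a fresh
fair coin if the scores are tied. The attendance $A$ is the sum of the actions, and
the outcome is $w=-\sgn A$. Scores start at zero, and a strategy $a$ gains $wa^\mu$.
We use this \emph{sign payoff} unless we mention the \emph{linear payoff}
$-Aa^\mu$. A \emph{real} history is the string of the last $m$ outcomes, with $+1$
written as 1 and $-1$ as 0; the initial string is part of the data. \emph{Random}
histories are independent and uniform.

Put $\xi_i=\frac12(a_{i,+}-a_{i,-})$ and $b=\frac12\sum_i(a_{i,+}+a_{i,-})$. Let
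$q_\mu$ be the sum of the outcomes of past rounds with history $\mu$. Half the score
difference of agent $i$, and the attendance at history $\mu$, are
\begin{equation}
y_i=\sum_\mu \xi_i^\mu q_\mu ,\qquad A=b_\mu+\sum_i\xi_i^\mu x_i ,
\label{model}
\end{equation}
where $x_i=\sgn y_i$, or a fair coin if $y_i=0$.

Conversely, take any $\xi_1,\dots,\xi_n\in\{0,\pm1\}^P$ and any integers $b_\mu$ for
which $A$ in Eq.~(\ref{model}) is always odd. These data come from a population with
\begin{equation}
N\le 2n+\max_\mu|b_\mu|+1 . \label{size}
\end{equation}
Indeed, let agent $i$ play $+1$ wherever $\xi_i^\mu=0$. The part of $b_\mu$ still
missing has the parity of $n+1$ for every $\mu$, so it can be supplied by agents
whose two strategies coincide.

Let $\sigma_T^2$ be the empirical variance of $A$ over the first $T$ rounds. The
predictability is $H_T=\sum_\mu\rho_\mu\langle A|\mu\rangle^2$, where $\rho_\mu$ is
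the frequency of $\mu$ in those rounds and $\langle A|\mu\rangle$ is the mean
attendance at $\mu$. We write $\sigma\le K$ for $\limsup\sigma_T\le K$, and
$\sigma\ge K$ for $\liminf\sigma_T\ge K$, and similarly for $H$. Both $\sigma_T^2$
and $H_T$ are at most the mean of $A^2$. If $A$ takes two values $\alpha,\alpha'$
with frequencies $f,f'$, then
\begin{equation}
\sigma_T^2\ge ff'(\alpha-\alpha')^2 . \label{var}
\end{equation}

A \emph{program} is a finite list of instructions acting on two nonnegative integer
counters, both initially zero. An instruction increments a counter, or tests it for
zero and decrements it if it is positive, or halts. Programs can simulate any
algorithm, and whether a program halts is undecidable \cite{minsky}.

Real histories can store the current instruction. An \emph{action} specifies the
responses of both strategies of every agent in one round. A \emph{controller} is a
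finite automaton in which each state has an action, a label `quiet' or `loud', and
one successor for each outcome of that action.

\begin{lemma}\label{control}
Given a controller with fewer than $2^\ell$ states, put $\Lambda=200(\ell+2)$ and
$m=2\Lambda$. There is a game with real histories which performs one action of the
controller every $\Lambda$ rounds. In all other rounds every $\xi_i^\mu$ is zero, and
$|A|$ equals $1$ or $N$ according as the state is quiet or loud. If the state is
eventually always loud, then $\sigma\ge0.99N$ and $\sqrt H\ge0.99N$.
\end{lemma}

\begin{proof}
Give state $k$ the code word
\[
1^{\ell+1}\,0\,\mathrm{bin}(k)\,(01)^{99(\ell+2)}\,0 ,
\]
where $\mathrm{bin}(k)$ has $\ell$ bits. A block is a code word followed by one free
bit, and has length $\Lambda$. In a concatenation of blocks, $1^{\ell+1}0$ occurs
exactly at the starts of code words. The last $m$ bits therefore determine the last
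complete block and the number of bits written since. They thus determine the
current state, which is the successor specified by that block, and the position
within its code word.

If the next bit belongs to the code word, give each agent equal responses for her
two strategies, chosen to produce that bit with margin $1$ or $N$. If it is the free
bit, use the action of the current state. Other histories are filled in
arbitrarily. As initial history take two blocks of a spare state whose successors
are both the initial state.

In a loud block, $A=N$ and $A=-N$ each hold in at least a fraction $0.495$ of the
rounds, at histories where $A$ is constant. This gives the bound on $H$, and
Eq.~(\ref{var}) gives the bound on $\sigma$.
\end{proof}

We use three kinds of action. They involve three agents, with any others split
evenly. An \emph{idle} action has all $\xi_i^\mu=0$ and $|A|=1$. In the other two
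kinds, one agent $i$ has $\xi_i^\mu=1$ and the other responses are fixed.
\begin{itemize}
\item In a \emph{push} by $\epsilon=\pm1$, the other two agents play $-\epsilon$. Then
$y_i$ changes by $\epsilon$. We have $|A|\le3$, and $|A|=1$ if $\epsilon y_i>0$.
\item In a \emph{probe}, the other two agents disagree. Then $|A|=1$ and $w=-x_i$. Thus
$y_i$ moves one step towards zero, or randomly if it is zero, and the controller
sees the direction.
\end{itemize}

\begin{lemma}\label{counter}
For odd $N\ge3$, every program can be executed by a controller all of whose actions
have $|A|=1$. Each instruction almost surely takes finite time.
\end{lemma}

\begin{proof}
Store the value $n_i$ of counter $i=1,2$ as $y_i=4n_i+1$. To pass from $y_i=0$ to
$y_i=1$, probe once. If the outcome is $-1$, probe again, which restores $y_i=0$, and
repeat. This initializes the counters. An increment is four pushes by $+1$.

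For a test, probe up to four times, stopping at the first outcome $+1$. If
$n_i\ge1$, all four outcomes are $-1$ and the counter has been decremented. If
$n_i=0$, the outcomes are either $(-,+)$, leaving $y_i=1$, or $(-,-,+)$, leaving
$y_i=0$. In the last case we initialize this counter again.
\end{proof}

\section{Time Horizon Minority Game (THMG)}

In the THMG, $q_\mu$ counts only the last $\tau$ rounds, or all rounds if fewer have
been played. Each change of score is therefore undone $\tau$ rounds later. A
controller can detect this, and so recover what it did one horizon earlier.

Let $\mathcal M$ be a deterministic one-tape Turing machine, started at the left end
of a blank tape of $k+1$ cells between two walls. If its head tries to enter a wall,
it stays in place and records this in its state.

\begin{lemma}\label{tape}
From $\mathcal M$ one can construct, in polynomial time, a three-agent game with real
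histories and integers $\Lambda,\lambda$ with the following property. For every
$k\ge1$, the THMG with horizon $\tau_k=\Lambda(8\lambda k-5)$ has $\sigma\ge2.97$ in
every run if $\mathcal M$ accepts on $k+1$ cells, and $\sigma\le1.01$ in every run
otherwise.
\end{lemma}

\begin{proof}
The controller acts on agent 1 in cycles of eight actions. The first four are a
push by $+1$, a probe, a push undoing the probe, and a push by $-1$. The last four
write a bit $\beta_j$, where $j$ numbers the cycle. They are pushes by $+1,+1,-1,-1$
if $\beta_j=1$, and are idle if $\beta_j=0$. A complete cycle contributes zero to
$y_1$.

Suppose $\tau=\Lambda(8n-5)$, with $\Lambda$ as in Lemma~\ref{control}. At the probe
of cycle $j$, the horizon contains the first action of this cycle, the preceding
$n-1$ cycles, and the last two actions of cycle $j-n$. Hence
\begin{equation}
y_1=1-2\beta_{j-n},
\end{equation}
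where $\beta_j=0$ for $j\le0$. The probe reads $\beta_{j-n}$ without error.

Encode each tape symbol in $\lambda$ bits, with the blank encoded by zeros. The
symbols include the wall, and cells carrying the head together with its state. With
$n=\lambda k$, the controller reads symbol $\zeta_{j-k}$ while writing $\zeta_j$. Let
$F$ be the rule which updates a cell of $\mathcal M$ from its own contents and those
of its two neighbours, leaving walls fixed. The controller first writes a wall and
the initial head cell. It retains the last three symbols read, and for $j\ge3$ writes
\[
\zeta_j=F(\zeta_{j-k-3},\zeta_{j-k-2},\zeta_{j-k-1}).
\]
The first $k+2$ symbols are a wall and the initial configuration. Each further group
of $k+2$ symbols is a wall and the next configuration. The controller is quiet until
it writes an accepting state, after which it is loud and idle for ever.

If this never happens, the long-run mean of $A^2$ is at most $1+8/\Lambda<1.01^2$.
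Otherwise Lemma~\ref{control} applies. The controller does not depend on $k$, and its
size is polynomial in that of $\mathcal M$. So $m$ is logarithmic and $P$ is
polynomial.
\end{proof}

\section{Random histories}

We return to the MG without a horizon. It is convenient to let each history be
called at the times of an independent Poisson process of rate one. The sequence of
calls is then independent and uniform, as required. We first show that the score
differences can be given any rational drift in which each agent's own choice acts as
a restoring force. We then choose a drift which computes despite the noise.

Fix an agent $i$ and a set $I$ of $n$ other agents. A \emph{link} from $I$ to $i$ has
parameters $\eta\in\{\pm1\}^I$, $\epsilon=\pm1$, $d\in\{0,2\}$ and $W>n+2$. It uses
two new histories $\mu,\nu$ and $W$ new agents. The new agents have
$\xi^\mu=\xi^\nu=1$, and $\xi=0$ elsewhere. The only other nonzero entries at these
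histories are
\[
\xi_j^\mu=\xi_j^\nu=-\eta_j\quad(j\in I),\qquad \xi_i^\mu=\epsilon .
\]
Let $J$ count the $j\in I$ with $x_j=\eta_j$, let $\iota=\mathbf 1\{x_i=-\epsilon\}$,
and let $L$ count the new agents with $x=+1$. The biases $b_\mu=W-n-2$ and
$b_\nu=W-n-1-2d$ give the attendances
\begin{equation}
A_\mu=2(L-J-\iota)-1,\qquad A_\nu=2(L-J-d)-1 . \label{link}
\end{equation}

The new agents all have $y=h$, where $h=q_\mu+q_\nu$. If $h=1$ then $L=W$, and either
history has outcome $-1$. If $h=-1$ then $L=0$, and either has outcome $+1$. Thus
$|h|\le1$ always, and $h=0$ exactly when the link has been called an even number of
times. Write $\chi=\mathbf 1\{h=0\}$. This process does not depend on the agents'
choices.

For $j\in I$, the link contributes only the bounded amount $-\eta_jh$ to $y_j$. Its
contribution to $y_i$ is
\begin{equation}
\epsilon q_\mu=\tfrac12\epsilon h+\tfrac12\epsilon(q_\mu-q_\nu). \label{split}
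\end{equation}
When $h\ne0$, the drifts of $q_\mu$ and $q_\nu$ cancel in the last term. When $h=0$,
the variable $L$ is binomial with parameters $W$ and $\frac12$; call its distribution
function $\Phi$. By Eq.~(\ref{link}), the last term of Eq.~(\ref{split}) has drift
$\chi\bar\psi$, where
\begin{equation}
\psi(x)=\epsilon\,[\Phi(J+\iota)-\Phi(J+d)] \label{psi}
\end{equation}
and the bar averages over the coins of any tied agents in $I\cup\{i\}$. For either
value of $\epsilon$, the function $\psi$ is nonincreasing in $x_i$.

\begin{lemma}\label{cone}
Let $v:\{\pm1\}^{I\cup\{i\}}\to\mathbb Q$ be strictly decreasing in $x_i$. One can
compute a positive integer $\kappa$ and finitely many links $g$ from $I$ to $i$ such
that $\frac12\sum_g\psi_g=\kappa v$ exactly.
\end{lemma}

\begin{proof}
For $d=0$ and $d=2$ respectively, Eq.~(\ref{psi}) gives
\[
2^W\psi=\epsilon\iota\binom W{J+1},\qquad
2^W\psi=-\epsilon\left[\binom W{J+2}+(1-\iota)\binom W{J+1}\right].
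\]
Divide these by $\binom W{n+1}$ and $\binom W{n+2}$ respectively. As $W\to\infty$ they
tend to
\[
\epsilon\,\mathbf 1\{x_I=\eta,\ x_i=-\epsilon\}\qquad\text{and}\qquad
-\epsilon\,\mathbf 1\{x_I=\eta\}.
\]
As $\eta$ and $\epsilon$ vary, these limits generate the cone of all functions
nonincreasing in $x_i$. The function $v$ is in its interior.

Suppose that, for arbitrarily large $W$, the function $v$ lay outside the cone
generated by the $\psi$. There would be linear functionals of norm one, nonnegative
on these generators and negative on $v$. A subsequential limit would be nonnegative
on the limiting cone and nonpositive on $v$, which is impossible at an interior
point. So for large $W$, the function $v$ is a nonnegative combination of the $\psi$.
All data are rational, so rational coefficients can be found by linear programming,
trying successive values of $W$. Clear denominators and repeat the links
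accordingly.
\end{proof}

Now take a finite set of agents, called \emph{registers}, with signs
$\gamma_i=\pm1$ and a rational field $v(x)=(v_i(x))$, each $v_i$ being strictly
decreasing in $x_i$. Apply Lemma~\ref{cone} to every register, with $I$ the set of
the other registers. By repeating links we may use a common $\kappa$. For the rest of
this section we rescale time so that each history is called at rate $1/\kappa$.

The scores start at zero, so we also need to create an initial condition. Let $R$ be a
large integer. For each register $i$, add $2R$ \emph{offset histories} $\nu$. Each has
$\xi_i^\nu=-\gamma_i$, bias $R-2$, and $R$ new agents whose only nonzero entry is
$\xi^\nu=1$. The game may have further parts, provided that they contribute at most a
fixed constant to each register's $y_i$. Constants in $O(\cdot)$ may depend on that
constant and on the links. They do not depend on $R$, and all are computable.

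\begin{lemma}\label{fluid}
There is a constant $B$ such that the following hold with probability
$1-O(R^{-1/5})$. At time $t_0=\sqrt R$, every register satisfies
$|y_i-\gamma_iR|\le R^{2/3}$. Moreover, whenever $t_0\le t<t'$ and
$E\ge(R+t')^{2/3}$, the increment $\Delta y_i$ over the time $\Delta t=t'-t$ satisfies:
\begin{enumerate}
\item[(a)] $|\Delta y_i|\le B\Delta t+E$;
\item[(b)] if all registers have constant nonzero signs $x$ on $[t,t')$, then
$|\Delta y_i-v_i(x)\Delta t|\le E$;
\item[(c)] if all registers other than $i$ have constant nonzero signs there, then
\[
v_i^+\Delta t-E\le\Delta y_i\le v_i^-\Delta t+E,
\]
where $v_i^\pm$ is the value of $v_i$ at those signs and $x_i=\pm1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~(\ref{split}), $y_i(t)$ is the sum of its offset contribution, a bounded term,
a martingale of variance $O(t)$, and
\begin{equation}
\frac1\kappa\sum_g\int_0^t\chi_g\bar\psi_g\,ds , \label{drift}
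\end{equation}
where $g$ runs over the links into $i$. Each $\chi_g$ flips at rate $2/\kappa$, so
$\int_0^t(\chi_g-\frac12)\,ds$ is also a bounded term plus a martingale of variance
$O(t)$. Apply Doob's inequality on the ranges $2^kR\le R+t<2^{k+1}R$. With
probability $1-O(R^{-1/5})$, all these martingales are bounded by $(R+t)^{3/5}$ for
all $t$.

At an offset history the attendance is $2(L-\iota)-1$, where $L$ counts its new
agents with $x=+1$ and $\iota=\mathbf 1\{x_i=\gamma_i\}$. As before, $|q_\nu|\le1$,
and $q_\nu=0$ exactly after an even number of calls. From zero, the outcome is $+1$
with probability at most $(R+1)2^{-R}$. Except with probability $O(R^42^{-R})$, this
never happens before time $R^2$. Until then, the offset contribution is $\gamma_i$
times the number of these $2R$ histories called an odd number of times. That number
is binomial with mean $R(1-e^{-2t/\kappa})$. Apply Hoeffding's inequality on a time
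grid of spacing $1/R$, and a Poisson tail bound to the calls between grid points.
Except with probability $O(R^{-1})$, the contribution is $\gamma_iR+O(R^{3/5})$
throughout $[\sqrt R,R^2]$. After time $R^2$ it differs from $\gamma_iR$ by at most
$3R\le3\sqrt t$.

All errors are therefore $O((R+t)^{3/5})$, which is smaller than required for large
$R$. The integrand in Eq.~(\ref{drift}) is bounded, giving (a) and the initial
condition. In (b), $\bar\psi_g=\psi_g(x)$ is constant, so we may replace $\chi_g$ by
$\frac12$ and use Lemma~\ref{cone}. In (c), monotonicity places \emph{each}
$\bar\psi_g$ between its values at $x_i=+1$ and $x_i=-1$. The same replacement gives
the two bounds, however often $y_i$ changes sign.
\end{proof}

\begin{lemma}\label{flow}
From a program one can compute registers, a field $v$, signs $\gamma$, a threshold
$R_0$ and a distinguished register with the following property. If $R\ge R_0$, then on
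the event of Lemma~\ref{fluid} the distinguished register is eventually always
positive if the program halts, and eventually always negative if it does not.
\end{lemma}

\begin{proof}
\emph{The field.} Put the program in the following form. Each non-halting line $p$ has
a number $c\in\{-1,0,1\}$. If the counters $(n_1,n_2)$ satisfy $n_1+c\ge0$, control
passes to a line $p'$ with counters $(n_2,n_1+c)$. Otherwise it passes to a line $p''$
with counters $(n_2,0)$. Lines with $c=0$ just swap the counters. By inserting such
lines we can express any program, and can make $p,p',p''$ distinct. There is one
halting line, denoted by $*$.

Each line $p$ has four registers $U_p,X_p,Y_p,Z_p$. We identify a sign pattern with its
set of positive registers. For each non-halting line, use the following table. Rows
3--5 are present only if $c=-1$, and in row 6 the index $r$ runs over the successors
of $p$.
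\[
\begin{array}{c|l|c|l}
\text{row}&\text{triple}&\text{target}&\text{rates}\\ \hline
1&U_p,\ X_p,\ Y_p&U_{p'}&U_p:-1,\quad X_p:2c\\
2&U_{p'},\ X_p,\ Y_p&Y_{p'}&X_p:-1\\
3&U_p,\ U_{p'},\ Y_p&Z_p&U_{p'}:-2,\quad U_p:+1\\
4&U_p,\ Z_p,\ Y_p&U_{p''}&U_p:-1\\
5&U_{p''},\ Z_p,\ Y_p&Y_{p''}&Z_p:-1\\
6&U_r,\ Y_r,\ Y_p&X_r&Y_p:-1
\end{array}
\]
Each row describes two phases. In its \emph{waiting} phase exactly the triple is
positive. The triple then has velocity $0$ and the target has velocity $100$. In its
\emph{transfer} phase exactly the triple and the target are positive. The target then
has velocity $2$, and the triple has the listed rates, with $0$ where none is listed.
When exactly $U_*,X_*,Y_*$ are positive, they have velocity $1$. In all these patterns,
every other register has velocity $-\frac12$.

The letters and indices show that these patterns are distinct. Two of them differ in
one sign only when a triple is obtained by deleting an element from a quadruple.
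Inspection of the six rows shows that the deleted element is either the target or a
register with a negative rate. In the first case its velocity is $100$ when it is
negative and $2$ when it is positive. In the second case it is never the target of the
resulting triple, so its velocity is $-\frac12$ when it is negative and at most $-1$
when it is positive. We can therefore fill in the unspecified values so that every
$v_i$ is strictly decreasing in $x_i$. Set $\gamma=+1$ on the registers $U,X,Y$ of the
first line, and $\gamma=-1$ elsewhere. The distinguished register is $X_*$.

\emph{The flow without noise.} Start row 1 with values $(U,X,Y)$. If $X+2cU>0$, the
flow $\dot y=v(\sgn y)$ passes through rows 1, 2, 6 and reaches line $p'$. If
$X+2cU<0$, then $X_p$ reaches zero first. Row 3 undoes the partial transfer, placing
the value $X$ in $Z_p$, and rows 4, 5, 6 lead to line $p''$. The new values are
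respectively
\begin{equation}
2\,(U,\ Y,\ X+2cU)\qquad\text{and}\qquad 2\,(U,\ Y,\ X). \label{step}
\end{equation}
With the encoding $X/U=2n_1+1$ and $Y/U=2n_2+1$, this executes one line of the program
and doubles the scale.

\emph{One phase with noise.} Let $E$ be admissible in Lemma~\ref{fluid} at all the times
considered. Suppose that at time $t$ the signs are $x$ and all $|y_j|>E$. Let
$\tilde y$ be the straight trajectory from $y(t)$ with velocity $v(x)$. Assume that
$\tilde y_i$ reaches zero at time $t+\theta$, where $\theta\ge2E$, with speed between
$1$ and $100$. Assume that $v_i^+$ and $v_i^-$ have the same sign and modulus at least
$\frac12$. Finally, assume that at time $t+\theta$ every other $\tilde y_j$ has its
original sign and modulus at least $CE$, for a sufficiently large constant $C$.

Up to time $t+\theta-2E$, all $|\tilde y_j|>E$. Applying (b) up to the first zero of any
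register shows that no such zero occurs by then. At that time $|y_i|\le201E$. During a
further time $410E$, the other registers keep their signs by (a). By (c), $y_i$ moves
at least $204E$ in the direction of crossing. We end the phase at this moment. Then
\begin{equation}
y=\tilde y(t+\theta)+O(E),\qquad \sgn y_i=-x_i,\qquad |y_i|\ge3E . \label{cross}
\end{equation}

\emph{Induction over the program.} Put
\[
u_k=2^kR,\qquad E_k=\bigl(400(k+1)u_k\bigr)^{2/3}.
\]
The error $E_k$ is admissible up to time $200(k+1)u_k$. Also
$2^{2/3}E_k\le E_{k+1}<3E_k$, and
\begin{equation}
\sum_{k\ge0}(k+1)E_k/u_k=O(R^{-1/3}). \label{sum}
\end{equation}
In particular $E_k/u_k$ is uniformly small for large $R$. Suppose that after $k$ steps
the program is at line $p$, with counters $n_1,n_2\le k$. We claim that there is a time
$t_k\le100(k+1)u_k$ at which:
\begin{enumerate}
\item[(i)] exactly $U_p,X_p,Y_p$ are positive, and the ratios $U/u_k$, $X/U$, $Y/U$ are
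within $\delta_k\le\frac1{10}$ of $1$, $2n_1+1$, $2n_2+1$;
\item[(ii)] all other registers are below $-E_k$, and the next target, if any, is below
$-u_k/20$.
\end{enumerate}
For $k=0$ this follows from Lemma~\ref{fluid}, with $\delta_0=O(R^{-1/3})$.

Assume it for $k$, with $p\ne*$, and follow the at most ten phases of the next step using
Eq.~(\ref{cross}). We check the hypotheses of that equation in turn. By (i), the ideal
flow takes the correct branch. Each ideal transfer lasts at least $0.4u_k$, and at its
end the registers remaining positive are at least $0.4u_k$. With the accumulated errors
$O(E_k)$, both bounds remain above $u_k/3$. A waiting phase lasts at least $u_k/2000$.
During it the other negative registers descend by at least $u_k/4000$, which exceeds
$CE_k$. During a transfer they descend by at least $u_k/6$. The next target was negative
throughout that transfer, so it ends below $-u_k/10=-u_{k+1}/20$. The register which has
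just crossed has modulus at least $3E_k>E_{k+1}$. Thus each phase supplies the
hypotheses for the next, and (ii) holds at the end.

We also check the times. A negative register descends at speed at most $\frac12$, apart
from errors totalling $O(\sum_{j\le k}E_j)=O(E_k)$. At time $t$ it is therefore above
$-(t+2u_k)$. A transfer lasts at most $4(k+1)u_k$. Hence a row begun at time $t$ ends by
$1.01t+5(k+1)u_k$. Five rows end before $200(k+1)u_k$. This justifies the use of $E_k$
and gives the bound on $t_{k+1}$.

Errors in negative registers affect only waiting times, during which positive registers
have zero velocity. So the new triple is given by Eq.~(\ref{step}) up to $O(E_k)$, and
\[
\delta_{k+1}\le\delta_k+O\bigl((k+1)E_k/u_k\bigr).
\]
By Eq.~(\ref{sum}), $\delta_k\le\frac1{10}$ for all $k$ once $R$ is large. This proves the
claim.

If the program never halts, then $t_k\to\infty$ and $X_*$ is negative from time $t_0$
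onwards. If it halts at step $k$, every register then moves away from zero at speed at
least $\frac12$. Since $(R+t)^{2/3}\le E_k+\frac12(t-t_k)$ for $t\ge t_k$, part (b) shows
that no sign ever changes again.
\end{proof}

\section{Results}

We now convert these simulations into statements about the volatility. Throughout, the
agents have two strategies each from the full strategy space, and scores start at zero.

\begin{theorem}[Random histories]\label{random}
From any program one can compute a population $\Omega$, with $N\ge1000$, for which the MG
with random histories and sign payoff satisfies, with probability at least $0.99$,
\[
\sigma\le2\ \text{ if the program does not halt},\qquad
\sigma\ge N^{0.49}\ \text{ if it halts}.
\]
The same bounds hold for $\sqrt H$. Hence no algorithm distinguishes the two cases from
$\Omega$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{cone} to fix a set of links from one agent $j$ to another agent $i$
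realizing $v=3x_j-x_i$. Measure time so that histories are called at rate one. Suppose
that $y_j$ eventually has a constant sign $\epsilon$. The martingales in the proof of
Lemma~\ref{fluid} are almost surely $o(t)$. The argument for part (c) therefore shows that
these links contribute at least $2t-o(t)$ to $\epsilon y_i$.

Take the system of Lemma~\ref{flow}, and connect $X_*$ by these links to a new agent $o$.
This changes $X_*$ by a bounded amount. Fix $R\ge R_0$ so that the event of
Lemma~\ref{fluid} has probability at least $0.99$.

Next connect $o$ in the same way to each of $D$ new agents. These links do not involve the
registers, so the choice of $R$ is valid for every $D$. Their total contribution to $y_o$
is bounded in time. Add one history $\mu_0$, with bias $D+1$, at which just these $D$
agents have $\xi=1$. Its attendance is
\[
A=1+\sum_{j=1}^D(1+x_j)\ge1 .
\]
Its outcome is always $-1$, so it adds $-t+o(t)$ to each of their scores. This is too
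little to overcome the links. Thus $o$, and then all $D$ agents, eventually take the sign
of $X_*$. The attendance at $\mu_0$ is eventually $1$ if the program does not halt, and
$2D+1$ if it does.

In the rest of the proof, constants may depend on the program and on $R$, but not on $D$.
We have used $O(D)$ histories, and $|A|=O(1)$ at all of them except $\mu_0$. Add histories
with $\xi=0$ and $b=1$ until their total number is a power of two with $KD\le P<2KD$.
Choose the constant $K$ so large that the added histories are at least half of the total,
and that the histories of links and offsets contribute at most $1$ to the mean of $A^2$.

Almost surely each history has frequency $1/P$. If the program does not halt, the long-run
mean of $A^2$ is at most $2$. If it halts, Eq.~(\ref{var}) and the definition of $H$ give
\[
\sigma^2\ge\frac{(2D)^2}{2P}\ge\frac DK,\qquad H\ge\frac{(2D+1)^2}{P}\ge\frac DK .
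\]
By Eq.~(\ref{size}), $N=O(D)$. Choose $D\ge1000$ so large that $D/K\ge N^{0.98}$. All the
choices are computable, so an algorithm distinguishing the cases would decide the halting
problem.
\end{proof}

With real histories the simulation is error-free, and the gap covers almost the whole
range $0\le\sigma\le N$.

\begin{theorem}[Real histories]\label{real}
From any program one can compute a population and an initial history for which the MG with
real histories almost surely satisfies
\[
\sigma\le1\ \text{ if the program does not halt},\qquad
\sigma\ge0.99N\ \text{ if it halts},
\]
with the same bounds for $\sqrt H$. This can be done under either of the following
restrictions:
\begin{enumerate}
\item[(a)] $N$ is any prescribed odd number at least $3$, and the payoff is either the sign
or the linear payoff;
\item[(b)] $m$ equals a universal constant $m_0$, and the payoff is the sign payoff.
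\end{enumerate}
\end{theorem}

\begin{proof}
(a) Combine Lemmas~\ref{control} and \ref{counter}. Keep the controller quiet until the
program halts, and loud and idle afterwards. Whenever some $\xi_i^\mu\ne0$ we have
$|A|=1$, so both payoffs give the same score differences.

(b) Number the programs $W=1,2,\dots$. We use a single controller, which learns $W$ from
the population. Take $N=2W+3$. Introduce a new action in which $W$ agents, distinct from
the three used for the counters, have $\xi=1$, while the other responses are fixed and sum
to $W-1$. These $W$ agents have $\xi=0$ in every other action. The attendance is $2L-1$,
where $L$ of them play $+1$. If their scores are tied, the outcome is $+1$ with probability
$2^{-W}$. Repeating the action restores the tie. The controller can thus draw independent
bits with mean $2^{-W}$.

The controller runs the following fixed algorithm on its two counters. At stage $k$ it
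draws one more bit, and chooses $\hat W\in\{1,\dots,k\}$ so that $2^{-\hat W}$ is closest to
the observed mean. It simulates program $\hat W$ for $k$ steps. It switches to loud if that
program has halted, and to quiet otherwise. It then idles for $k$ actions. Drawing a bit and
changing the label do not involve the counters, so these instructions pass unchanged through
the simulation of an algorithm by a program.

By the strong law of large numbers, almost surely $\hat W=W$ at all late stages. The label
is therefore eventually loud if program $W$ halts, and eventually quiet otherwise. The
rounds used for drawing bits have density zero. The controller, and hence $m$, does not
depend on $W$.
\end{proof}

In case (b), the disorder can be written as in Ref.~\cite{thmg}, as a matrix of fixed size
counting the agents with each pair of strategies. No computable formula in its entries gives
the volatility. The controllers also show that the equality of time and ensemble averages,
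assumed in Ref.~\cite{thmg}, fails for some $\Omega$. One initial probe is a fair coin, and it
can select between staying quiet and staying loud for ever.

For the THMG, let $\sigma(\tau)$ be the standard deviation of $A$ under the limiting
time-averaged law of its Markov chain, started from the given initial history. The proof of
Lemma~\ref{tape} gives the same two bounds for this quantity.

\begin{theorem}[Finite horizon]\label{horizon}
Consider the THMG with real histories and sign payoff.
\begin{enumerate}
\item[(a)] Given the list of strategies, the initial history and $\tau$ in unary, one can compute
$\sigma(\tau)$ to within $\frac12$ in polynomial space. This task is PSPACE-hard even for $N=3$.
\item[(b)] Let $\mathcal S$ be a set of positive integers for which membership of $k$ can be
decided in space $O(k)$. There are one three-agent game and an increasing arithmetic
progression $(\tau_k)$ such that $\sigma(\tau_k)\ge2.97$ for $k\in\mathcal S$, and
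$\sigma(\tau_k)\le1.01$ for $k\notin\mathcal S$.
\item[(c)] There is one three-agent game for which no algorithm computes $\sigma(\tau)$ to within
$\frac12$, for all $\tau$, in space $o(\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The last $m+\tau$ outcomes, together with $\min(t,\tau)$, form a Markov chain, as in
Ref.~\cite{thmg}. Its transition matrix $Q$ has size $2^{O(m+\tau)}$, with rational entries
computable in polynomial time. The limiting time-averaged law is a row of
\[
\lim_{z\uparrow1}(1-z)(I-zQ)^{-1}.
\]
By Cramer's rule, each entry is a ratio of coefficients of determinants expanded in powers of
$1-z$. Determinants of matrices of polynomials in one variable, and the remaining rational
arithmetic, can be computed by uniform circuits of polylogarithmic depth \cite{bcp}. They can
therefore be computed in space polylogarithmic in the size of $Q$ \cite{borodin}. This proves the
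upper bound.

For hardness, fix a language in PSPACE. Given an input word, let $\mathcal M$ write it on the tape
and then decide membership. A polynomial value of $k$ suffices, so Lemma~\ref{tape} is a
polynomial-time reduction.

For (b), let $\mathcal M$ treat the length of its tape as its input. With a sufficiently large
alphabet it decides whether $k\in\mathcal S$ within those $k+1$ cells. Apply Lemma~\ref{tape}. For
(c), the space hierarchy theorem \cite{sipser} provides a set $\mathcal S$ decidable in space
$O(k)$ but not in space $o(k)$. Apply (b).
\end{proof}

Ref.~\cite{thmg} observed regularly spaced peaks of $\sigma(\tau)$ for typical populations. By
part (b), three suitably chosen agents instead have high volatility at $\tau_k$ exactly when $k$
is prime. By part (c), the number of bits in a state of the Markov chain is, up to a constant
factor, a lower bound on the memory needed by any general method.

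Finally we record why one version of the game escapes. The following is the variational
principle of Challet, Marsili and Zecchina \cite{cmz}. We include a proof for arbitrary finite
$\Omega$, using Blackwell's approachability argument \cite{blackwell}.

\begin{proposition}\label{linear}
With random histories and the linear payoff, almost surely
\[
H_T\longrightarrow\frac1P\min_{x\in[-1,1]^N}\Bigl\|b+\sum_ix_i\xi_i\Bigr\|^2 .
\]
\end{proposition}

\begin{proof}
Let $t$ count rounds. Equation~(\ref{model}) holds with $q_\mu$ now the sum of $-A$ over past
rounds with history $\mu$. Let $z^*$ be the point of least norm in the convex set
$\mathcal Z=\{b+\sum_ix_i\xi_i:x\in[-1,1]^N\}$. Let $z_t\in\mathcal Z$ be the vector of expected
attendances given $q_t$. It maximizes $z\cdot q_t$ over $\mathcal Z$, while
$z^*\cdot(z_t-z^*)\ge0$ by minimality. Hence $e_t=q_t+tz^*/P$ satisfies $e_t\cdot(z_t-z^*)\ge0$.

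The increments of $e_t$ are bounded and have conditional mean $-(z_t-z^*)/P$. So
$\mathbb E\|e_t\|^2=O(t)$. Chebyshev's inequality and the Borel--Cantelli lemma give $e_t/t\to0$
along the squares, and bounded increments extend this to all $t$. Therefore
$\langle A|\mu\rangle\to z^*_\mu$ for every $\mu$.
\end{proof}

This limit is computable by quadratic programming. By Theorems~\ref{random} and \ref{real},
restoring either the sign payoff or real histories makes $H$ uncomputable.

\section{Conclusion}

We have shown that the volatility of the original Minority Game cannot be calculated for every
given realization of the disorder, whether the histories are real or random. For the same
reason, no computable variational principle gives its predictability for every $\Omega$. With
real histories, a finite horizon turns an undecidable problem into one solvable in polynomial
space. The Markov chain of Ref.~\cite{thmg} cannot be replaced by a general polynomial-time method
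unless $\mathrm P=\mathrm{PSPACE}$.

Our populations are highly atypical, so these results do not conflict with the
disorder-averaged theories. They show that any general solution for a single realization must
impose conditions on $\Omega$. We have not treated the reduced strategy space or the THMG with
random histories. We also leave open whether the volatility, as opposed to the predictability, is
computable for random histories with the linear payoff.

\end{document}
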